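# A Short Stability Proof for Multi-Robot Trajectory Tracking over Sampled Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the stability region and convergence rate obtained by Rossi et al. for an inverse-kinematics controller with sampled feedback and continuous feedforward. We consider their square kinematic model, with a bounded $C^1$ reference of bounded speed and a Jacobian that is Lipschitz and invertible on a closed tube around the reference. The initial error may be any vector shorter than the tube radius. The proof integrates one inequality and observes that the error norm must be largest at the sampling instant. It gives explicit coefficients and needs no derivative of the Jacobian, no acceleration bound, and no Lyapunov function. We also recover the instability conditions and the parameters that optimize the bound, and we identify the exact worst-case gain threshold for monotone contraction under fast sampling.

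*Key words:* sampled-data control; inverse kinematics; multi-robot systems; trajectory tracking.

## 1 Introduction

Teams of aerial robots can carry loads that are too heavy for one vehicle. To move a load along a planned path, the robots need measurements of its pose, which usually arrive over a wireless link. Each robot must therefore act on old information until the next packet comes, without driving the system into a kinematic singularity.

The effect of sampling on kinematic inversion has been studied in several settings. Gain bounds are available for discrete-time inverse-kinematics algorithms [3], for architectures with an inner loop and delays [1], and for time-varying tasks [4]. For cooperative manipulation, point stabilization is treated in [8] for square systems and in [7] for over-redundant ones.

The closest work is that of Rossi, Tognon, Ballotta, Carli, Cortés, Franchi and Schenato [6], who introduced the *Sampled communication-aware Inverse-Kinematic controller for Multi-robot systems* (SIKM). Their main result [6, Props. 9 and 11] concerns the factor

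$$z(k,\tau)=|1-k\tau|+\alpha\tau+(\mu k^2+\gamma_1k+\gamma_2)\tau^2,$$

where $k$ is the feedback gain and $\tau$ is the time since the last sample. For suitable constants, and on the explicit region where $z<1$, the tracking error norm is at most $z(k,\tau)$ times its last sampled value.

Their proof has three stages. A Lyapunov argument first shows that the error does not grow for a short, unquantified time. A second-order Taylor formula then gives $z$, through bounds on three partial derivatives of the error flow and on the reference acceleration. Finally, a case analysis describes the set $\{z<1\}$. We know of no other proof of this result.

### 1.1 Preview of Key Results

We bound the error by its own maximum since the last sample, instead of by its sampled value. This removes the first stage, because the resulting inequality itself forces the two to coincide. Under the hypotheses in the abstract (Assumption 1 below), our contributions are the following.

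- We prove the bound on the whole region $\{z<1\}$ with one integration, without differentiating the flow (Theorem 5). The same argument gives existence of the solution and avoidance of singularities.
- We obtain the region, the optimal sampling time and the optimal gain by writing $z$ as the maximum of two parabolas (equation (10) and Proposition 8).
- We show that $\alpha$ can be taken equal to the gain $k_{min}$ below which monotone contraction fails for some reference (Proposition 7). This equality is stated in [6, Prop. 11], but the two constants come from different estimates there.

The controller, the notion of stability and the form of $z$ are due to [6]. Our tools are classical. The integration is the local error estimate for Euler's method, used in sampled-data control to establish consistency [5]. The Lipschitz constant is of the affine-invariant type used for Newton's method [2]. Absorbing a running maximum is familiar from uniqueness proofs for differential equations.

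### 1.2 Paper Outline

Sections 2 and 3 recall the model and the controller. Section 4 states the assumptions and the necessary conditions on gain and sampling time. Section 5 proves the main theorem, sharpens the gain threshold (Section 5.1), and optimizes the bound (Section 5.2). Section 6 concludes. The main proof relies only on equations (3)–(5) and (10).

## 2 System Model and Problem Formulation

Let $q\in\mathbb R^n$ collect the generalized coordinates of the robots and the load, and let $p=\mathbf h(q)\in\mathbb R^n$ collect the robot positions. The robot velocities are the control input, so that

$$\dot p=A_q\dot q=u,\qquad A_q=\frac{\partial \mathbf h}{\partial q}(q)\in\mathbb R^{n\times n}.\tag{1}$$

Given a reference trajectory $r(t)$, the aim is to drive the tracking error $e=q-r$ to zero. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The block structure of $A_q$, which permits a distributed implementation in [6], plays no role in the analysis.

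## 3 Control Architecture

For a gain $k>0$ and a sampling time $T>0$, the SIKM controller is

$$u(t)=-kA_{q(jT)}\,e(jT)+A_{r(t)}\,\dot r(t),\qquad t\in[jT,(j+1)T),\quad j\in\mathbb N.\tag{2}$$

We study one sampling interval at a time. We move its left endpoint to time $0$ and write $q_0=q(0)$ and $e_0=e(0)$. Away from singularities, the closed loop is

$$\dot q=A_q^{-1}\big(A_r\dot r-kA_{q_0}e_0\big).\tag{3}$$

With $B(x,y)=A_x^{-1}A_y-I$, the error therefore obeys

$$\dot e+ke_0=-kB(q,q_0)\,e_0+B(q,r)\,\dot r.\tag{4}$$

If the right-hand side vanished, the error at time $\tau$ would be $(1-k\tau)e_0$. The two terms on the right arise because the controller evaluates the Jacobian at $q_0$ and at $r$, rather than at $q$.

## 4 Stability Limitations of SIKM

In this section we state the hypotheses and show which pairs $(k,T)$ must be excluded.

**Assumption 1.** *A compact set $\mathcal Q\subset\mathbb R^n$ and numbers $v\ge0$, $d>0$ are given such that:*

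*i) the reference $r:[0,\infty)\to\mathcal Q$ is $C^1$ and $\|\dot r\|\le v$;*

*ii) $A_x$ is invertible and Lipschitz in $x$ on the tube $\mathcal K=\{x:\operatorname{dist}(x,\mathcal Q)\le d\}$.*

We call a reference satisfying i) *admissible*. Time shifts preserve admissibility. Since $\mathcal K$ is compact and $B(x,y)=A_x^{-1}(A_y-A_x)$, there are $L,M>0$ such that

$$\|B(x,y)\|\le L\|x-y\|,\qquad \|A_x^{-1}A_y\|\le M,\qquad x,y\in\mathcal K.\tag{5}$$

On the open ball $\|e\|<d$, equation (4) is continuous in time and Lipschitz in $e$. It thus has a unique maximal solution there, which can be continued as long as it stays in a compact subset of the ball.

**Remark 1 (Hypotheses of [6]).** In [6], $r$ and $A$ are $C^2$, and $\|\ddot r\|\le a_{max}$. We need none of this. All proofs below also apply if admissibility is restricted to such references, with $a_{max}>0$.

The tube is written as an open set in [6], but the proofs there treat it as compact. The closure is included explicitly in [7, Assumption 2]. If only the open tube around a reference is regular, Assumption 1 holds for every smaller radius, with $\mathcal Q$ the closure of the range of $r$.

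For the full radius of an open tube, the result would be false. Take $\mathbf h(q)=\sin q$, $r\equiv0$ and $d=\pi/2$. Integrating (1) gives $\sin e(T)=\sin e_0-kTe_0\cos e_0$, which tends to $1$ as $e_0\to\pi/2$. Hence no $\rho<1$ satisfies $|e(T)|\le\rho|e_0|$ for all $|e_0|<d$.

**Definition 2 ([6]).** *Let $\rho\in(0,1)$. The error flow is $\rho$-monotonically contractive if, for every admissible reference and every $\|e_0\|<d$, the solution of (4) exists on $[0,T]$ and*

$$\|e(\tau)\|\le\|e_0\|\quad(0\le\tau\le T),\qquad \|e(T)\|\le\rho\|e_0\|.$$

Suppose this holds and $\|e(0)\|<d$. By induction over the sampling intervals, the closed-loop solution exists for all $t\ge0$, stays in $\mathcal K$, and satisfies

$$\|e(t)\|\le\rho^{\lfloor t/T\rfloor}\|e(0)\|\le\rho^{t/T-1}\|e(0)\|.\tag{6}$$

Write $F(t,x)=B(r(t)+x,r(t))\,\dot r(t)$, so that the last term of (4) is $F(t,e)$. Define

$$k_{min}=\sup\frac{x^\top F(t,x)}{\|x\|^2},\tag{7}$$

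where the supremum runs over admissible references, $t\ge0$ and $0<\|x\|<d$. Constant references give $k_{min}\ge0$, and (5) gives $k_{min}\le Lv$.

**Proposition 3 (cf. [6, Prop. 5]).** *Under Assumption 1, if $k<k_{min}$ or $kT>2$, then the error flow is not $\rho$-monotonically contractive for any $\rho$.*

**Proof.** We use the same two test cases as [6].

If $k<k_{min}$, then after a time shift there are $r$ and $e_0$ with $e_0^\top F(0,e_0)>k\|e_0\|^2$. By (4), $e_0^\top\dot e(0)>0$, so the error norm initially grows.

If $kT>2$, take $r$ constant and suppose that the flow is contractive. Then $\|q-q_0\|\le2\|e_0\|$ on $[0,T]$, so (4) and (5) give $\|\dot e+ke_0\|\le2kL\|e_0\|^2$. Hence

$$\|e(T)\|\ge\big(kT-1-2kTL\|e_0\|\big)\|e_0\|,$$

which exceeds $\|e_0\|$ for small $e_0\ne0$. ∎

**Remark 4 (Maximum sampling time).** If $k_{min}>0$, Proposition 3 excludes every gain once $T>2/k_{min}$. Positivity requires a nondegeneracy condition, since $k_{min}=0$ when $A$ is constant (a case set aside in [6]) or $\mathcal Q$ is a point. Appendix A gives a sufficient condition.

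## 5 Stability and Convergence Rate for SIKM

We now turn to the main result. For $\mu>0$ and $\alpha,\gamma_1,\gamma_2\ge0$, let

$$c(k)=\mu k^2+\gamma_1k+\gamma_2,\qquad z(k,\tau)=|1-k\tau|+\alpha\tau+c(k)\tau^2.\tag{8}$$

Then $z=\max\{z^-,z^+\}$, where

$$z^-=1-(k-\alpha)\tau+c(k)\tau^2,\qquad z^+=-1+(k+\alpha)\tau+c(k)\tau^2.\tag{9}$$

Solving $z^-<1$ and $z^+<1$ shows that, for $k,\tau>0$,

$$z(k,\tau)<1\iff k>\alpha\ \text{ and }\ \tau<\tau_s(k):=\min\{\tau_{s_1},\tau_{s_2}\},\tag{10}$$

where

$$\tau_{s_1}=\frac{k-\alpha}{c(k)},\qquad \tau_{s_2}=\frac{\sqrt{(k+\alpha)^2+8c(k)}-(k+\alpha)}{2c(k)}.$$

**Theorem 5 (cf. [6, Props. 7, 9 and 11]).** *Under Assumption 1, take any constants*

$$\alpha\ge Lv,\qquad \mu\ge\tfrac12LMd,\qquad \gamma_1\ge\tfrac12LMv,\qquad \gamma_2\ge0.\tag{11}$$

*For every $k>\alpha$ and $\|e_0\|<d$, the solution of (4) exists on $[0,\tau_s(k))$ and satisfies*

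$$\|e(\tau)\|\le z(k,\tau)\,\|e_0\|,\qquad 0\le\tau<\tau_s(k).\tag{12}$$

*In particular, if $T<\tau_s(k)$, the error flow is $\rho$-monotonically contractive with $\rho=z(k,T)$, and (6) holds.*

**Proof.** Take any $\tau<\tau_s(k)$ in the domain of the maximal solution, and let $E=\max_{0\le s\le\tau}\|e(s)\|$.

By (3) and (5), $\|\dot q\|\le M(kd+v)$, so $\|q(s)-q_0\|\le M(kd+v)s$. By (4) and (5),

$$\|\dot e(s)+ke_0\|\le\big(kLM(kd+v)\,s+Lv\big)E,\qquad 0\le s\le\tau.$$

Integration gives $\|e(s)-(1-ks)e_0\|\le(\alpha s+c(k)s^2)E$, and therefore

$$\|e(s)\|\le z(k,s)\,E,\qquad 0\le s\le\tau.\tag{13}$$

By (10), $z(k,s)<1$ for $0<s\le\tau$. A positive maximum can thus be attained only at $s=0$. Hence $E=\|e_0\|$, and (13) gives (12).

In particular, before time $\tau_s(k)$ the solution stays in the compact ball of radius $\|e_0\|<d$, so it exists on all of $[0,\tau_s(k))$. The last assertion follows from (10) and (12). ∎

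**Remark 6 (Coefficients).** All four constants may be chosen positive, as in [6], although $\gamma_2=0$ is allowed. The radius $d$ enters the estimate only as a bound on $\|e_0\|$. For a given $e_0\neq0$ one may therefore take $\mu=\frac12LM\|e_0\|$, which is proportional to the error, as in [6]. For $v=0$ one may take $z=|1-k\tau|+\mu k^2\tau^2$, the point-stabilization bound of [8]. The proof uses no inner product, so it holds in any norm, with the corresponding $v$, $d$, $L$ and $M$.

### 5.1 The Exact Gain Threshold

Proposition 3 and Theorem 5 leave open the gains between $k_{min}$ and $Lv$. To cover them, we use (7) as a one-sided Lipschitz bound (see, e.g., [9]) and evaluate $F$ at the final error.

**Proposition 7.** *Under Assumption 1, Theorem 5 also holds with (11) replaced by*

$$\alpha=k_{min},\qquad \mu=\tfrac12LMd,\qquad \gamma_1=\tfrac12LM(1+M)v,\qquad \gamma_2=\tfrac12L^2Mv^2.$$

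*Thus every $k>k_{min}$ gives a monotonically contractive flow for all small $T$, whereas no $k<k_{min}$ does so for any $T$.*

**Proof.** It suffices to establish (13) for the new constants. Omitting the argument $t$ of $r$, we have

$$F(t,x)-F(t,y)=B(r+x,r+y)\,A_{r+y}^{-1}A_r\,\dot r,$$

so $F(t,\cdot)$ is $LMv$-Lipschitz on the ball of radius $d$. Also, $\dot e=-kA_q^{-1}A_{q_0}e_0+F(t,e)$ has norm at most $(kM+Lv)E$. For $0\le t\le s\le\tau$, it follows that

$$\|F(t,e(t))-F(t,e(s))\|\le LMv\,(kM+Lv)(s-t)E.$$

Integrating (4), with the feedback term bounded as before, gives

$$e(s)=(1-ks)e_0+\int_0^sF(t,e(s))\,dt+R,$$

where

$$\|R\|\le\tfrac12\big[kLM(kd+v)+LMv(kM+Lv)\big]s^2E=c(k)s^2E.$$

If $e(s)\neq0$, take the inner product with $e(s)/\|e(s)\|$. By (7), the integral contributes at most $k_{min}s\|e(s)\|\le k_{min}sE$, which proves (13). The claim for $k<k_{min}$ is Proposition 3. ∎

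### 5.2 Analysis of the Function $z(k,\tau)$

We now recover the design formulas of [6, Props. 11–13]. For $m=1,2$, set $\bar k_m=\infty$ if $m\mu\ge1$, and otherwise

$$\bar k_m=\frac{\alpha+m\gamma_1+\sqrt{(\alpha+m\gamma_1)^2+4m\gamma_2(1-m\mu)}}{2(1-m\mu)}.$$

By the quadratic formula, for $k>0$,

$$k(k-\alpha)\le m\,c(k)\iff k\le\bar k_m.\tag{14}$$

**Proposition 8.** *Let $\mu>0$ and $\alpha,\gamma_1,\gamma_2\ge0$.*

*i) For $k>\alpha$, we have $\tau_s=\tau_{s_1}$ if $k\le\bar k_1$, and $\tau_s=\tau_{s_2}$ otherwise.*

*ii) For fixed $k>\alpha$, the minimizer $\tau_o$ and the minimum $\rho_o$ of $z(k,\cdot)$ are*

$$(\tau_o,\rho_o)=\begin{cases}\left(\dfrac{k-\alpha}{2c(k)},\ \ 1-\dfrac{(k-\alpha)^2}{4c(k)}\right)&\text{if }k\le\bar k_2,\\[3mm] \left(\dfrac1k,\ \ \mu+\dfrac{\alpha+\gamma_1}{k}+\dfrac{\gamma_2}{k^2}\right)&\text{otherwise.}\end{cases}$$

*iii) For fixed $\tau>0$ with $\gamma_1\tau<1$, the minimizer $k_o$ and the minimum $\rho_o$ of $z(\cdot,\tau)$ are*

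$$(k_o,\rho_o)=\begin{cases}\left(\dfrac{1-\gamma_1\tau}{2\mu\tau},\ \ 1+\alpha\tau+\gamma_2\tau^2-\dfrac{(1-\gamma_1\tau)^2}{4\mu}\right)&\text{if }\gamma_1\tau\ge1-2\mu,\\[3mm] \left(\dfrac1\tau,\ \ \mu+(\alpha+\gamma_1)\tau+\gamma_2\tau^2\right)&\text{otherwise.}\end{cases}$$

*If $\gamma_1\tau\ge1$, no gain gives $z<1$.*

**Proof.** We have $z^+-z^-=2(k\tau-1)$, and $z^+$ increases in each variable. Since $z^-(k,\tau_{s_1})=1$, it follows that $\tau_{s_1}\le\tau_{s_2}$ exactly when $k\tau_{s_1}\le1$. This is (14) with $m=1$, and proves i).

The same two facts show that a minimizer in either variable satisfies $k\tau\le1$, where $z=z^-$. It is therefore the vertex of the convex parabola $z^-$ if that vertex satisfies $k\tau\le1$, and the point $k\tau=1$ otherwise. For ii), read the vertex from (9) and use (14) with $m=2$. For iii), including the last claim, write

$$z^-=1+\alpha\tau+\gamma_2\tau^2-(1-\gamma_1\tau)\,k\tau+\mu(k\tau)^2.\qquad ∎$$

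**Remark 9 (Range of the optimal gain).** With the constants of Theorem 5 or Proposition 7, $\rho_o$ is a guaranteed convergence rate whenever $\rho_o<1$. In the first case of iii), this inequality is equivalent to $(1/\tau-\gamma_1-2\alpha\mu)^2>4\mu c(\alpha)$. Since $1/\tau>\gamma_1$ and $c(\alpha)\ge\mu\alpha^2$, it reduces to

$$1/\tau>\gamma_1+2\alpha\mu+2\sqrt{\mu c(\alpha)}.$$

The limiting value of $\tau$ is the root $\tau_{v_2}^-$ of [6, Prop. 13], where $\gamma_1+\alpha\mu$ should read $\gamma_1+2\alpha\mu$.

## 6 Conclusions and Future Work

We proved the stability theorem for SIKM from two bounds on the Jacobian over a closed tube and a bound on the reference speed. The single inequality (13) yields monotone contraction, existence of the solution and the convergence rate. A refinement shows that $k_{min}$ is the exact worst-case gain threshold under fast sampling.

These results concern the nominal kinematic model. It would be useful to extend the argument to latency, measurement noise and the dynamics of the low-level controllers.

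## Appendix A. Positivity of $k_{min}$

**Lemma A.1.** *Let Assumption 1 hold with $v>0$. Suppose that $\mathbf h$ is $C^2$ near an interior point $\bar q$ of $\mathcal Q$ and that $D^2\mathbf h(\bar q)\ne0$. Then $k_{min}>0$.*

**Proof.** Suppose that $k_{min}=0$. For small $w$, both references $\bar q\pm w\sin t$ are admissible. Hence (7) at $t=0$ gives $x^\top B(\bar q+x,\bar q)w=0$ for all $\|x\|<d$, and by linearity this holds for all $w$. Moreover,

$$B(\bar q+x,\bar q)w=-A_{\bar q}^{-1}D^2\mathbf h(\bar q)[x,w]+o(\|x\|).$$

The trilinear form $S(x,y,w)=x^\top A_{\bar q}^{-1}D^2\mathbf h(\bar q)[y,w]$ therefore satisfies $S(x,x,w)=0$. It is thus skew in its first two arguments and symmetric in its last two.

Such a form vanishes, as in the usual uniqueness proof for the Levi-Civita connection: a cyclic shift of the arguments changes its sign, and three shifts give $S=-S$. This contradicts $D^2\mathbf h(\bar q)\ne0$. ∎
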